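\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Act}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b_*}
\newcommand{\bB}{\mathbf B}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bxi}{\boldsymbol\xi}
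\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Optimal Scaling Exponent from Tapered Spatial Coupling\\of MacKay--Neal Codes over the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that spatially coupled codes of fixed degrees can attain the optimal scaling exponent two under sum-product decoding on the binary erasure channel (BEC). Fix MacKay--Neal (MN) degrees $\ell>r\geq2$, $g\geq3$, and an erasure probability $0<\eps<1-r/\ell$. For every sufficiently small gap $\Delta$ to capacity and every integer $t\geq1$, there is a shortened and punctured coupled MN code of length at most $t\Delta^{-2}\log^{12}(1/\Delta)$ whose block-erasure probability is at most $\exp(-t)$. No code improves this relation by more than a logarithmic power once $t$ exceeds a constant. Decoding takes a bounded number of operations per bit, or $\Delta^{-1}\log^{10}(1/\Delta)+O(\log t)$ parallel iterations. The sections of the chain first grow and then shrink, and graded puncturing recovers almost the whole cost of starting the decoding wave. As a result, $V$ positions give a design rate within $\exp(-c\sqrt V)$ of capacity, whereas conventional termination loses order $1/V$. This density-evolution statement also holds for $g=2$. The proof combines a stationary wave at capacity, an analytic construction of the puncturing profile, a potential identity, and a peeling analysis in which fluctuations do not accumulate over iterations. The constants are not evaluated numerically.
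\end{abstract}

\section{Introduction}\label{sec:intro}
Spatial coupling~\cite{Conv1999,KRU2011} lets iterative decoding start from a shortened region and travel through a code as a wave. The shortened region costs rate. At fixed coupling width, a terminated chain of $V$ equal sections loses order $1/V$, so a gap $\Delta$ to capacity calls for order $1/\Delta$ sections. Each section should have about $\Delta^{-2}$ bits if channel fluctuations are not to stop the wave. This suggests block length $\Delta^{-3}$, and three is the scaling exponent heuristically attributed to coupled codes~\cite[Section 1.1]{FHMV}. Random codes need only order $\Delta^{-2}$ bits~\cite{PPV2010}.

Kasai~\cite{Kasai2026} proved that a bounded shortened region starts decoding in every fixed dimension. This brings the loss of multidimensional coupling down to the one-dimensional order $1/V$. His proof treats the curvature of an expanding ball as an error term. Curvature, however, has a sign: it resists a front whose area is growing and drives a front whose area is shrinking. We therefore use a chain whose sections first grow and then shrink. It transmits slightly more bits where the front grows and slightly fewer where it shrinks. For MacKay--Neal (MN) codes the two adjustments cancel up to an exponentially small error. Polylogarithmically many sections then suffice, and the extra factor $1/\Delta$ in the block length is replaced by a logarithmic power.

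\subsection{Main results}\label{sec:main}
Definition~\ref{def:ensemble} (coupled MN ensembles) specifies the graphs, the coupling width, and the design rate. Before shortening, every node has exactly its degree in the uncoupled $(\ell,r,g)$ MN code. Logarithms are natural, and SPA denotes the sum-product algorithm with parallel updates.

\begin{theorem}[Finite-length scaling]\label{thm:finite}
Fix integers $\ell>r\geq2$, $g\geq3$, and $0<\eps<1-r/\ell$. There are $C,\Delta_0>0$ such that, for every $0<\Delta<\Delta_0$ and every integer $t\geq1$, some coupled $(\ell,r,g)$ MN code has actual transmitted rate at least $1-\eps-\Delta$ and block length
\[
 n\leq t\,\Delta^{-2}\log^{12}(1/\Delta),
\]
and has the following property. On the BEC$(\eps)$, with probability at least $1-\exp(-t)$, SPA recovers every variable within
\[
 \Delta^{-1}\log^{10}(1/\Delta)+C\log t
\]
iterations. The graph has at most $Cn$ edges, so the equivalent peeling decoder takes $O(n)$ operations, uniformly in $\Delta$ and $t$.
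\end{theorem}

\begin{theorem}[Root-exponentially small rate loss]\label{thm:rate}
Fix integers $\ell>r\geq2$, $g\geq2$, and $0<\eps<1-r/\ell$. There are $C,\Delta_0>0$ such that, for every $0<\Delta<\Delta_0$, some coupled $(\ell,r,g)$ MN ensemble with
\[
 V\leq C\log^2(1/\Delta)
\]
positions and coupling width at most $V^{3/4}$ has design rate at least $1-\eps-\Delta$ and density evolution converging to zero on the BEC$(\eps)$. All message erasure probabilities are below $\Delta$ after $C\Delta^{-1}\log^2(1/\Delta)$ iterations.
\end{theorem}

Every $0<\eps<1$ is covered by a suitable $\ell$. The length in Theorem~\ref{thm:finite} (finite-length scaling) is optimal among all binary codes, apart from the logarithmic factor. Indeed, for large $n$ and small $\Delta$, the channel delivers at most $(1-\eps-\Delta)n-1$ bits with probability at least $c\exp(-Cn\Delta^2)$. Any decoder then errs with probability at least $1/2$. Hence error probability $\exp(-t)$ requires $n=\Omega(t\Delta^{-2})$ once $t$ exceeds a constant. The iteration count in Theorem~\ref{thm:rate} is also optimal up to its logarithmic factor, within the class of ensembles considered here.

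\begin{proposition}[Iterations for an arbitrary coupling geometry]\label{prop:converse}
Consider any ensemble in Definition~\ref{def:ensemble} with design rate at least $1-\eps-\Delta$, $\Delta>0$, whose density evolution on the BEC$(\eps)$ converges to zero. It needs at least $c_\ell/\Delta$ iterations to bring the average posterior erasure probability of the unshortened hidden variables down to $2^{-\ell-1}$. Here $c_\ell>0$ depends only on $\ell$.
\end{proposition}

\subsection{An outline of the proof}\label{sec:outline}
The proof has five steps. Steps 1--4 concern density evolution, and Step 5 concerns finite graphs.

\medskip\noindent\textbf{1. A stationary wave.}
At erasure probability $1-r/\ell$, the decoded and undecoded states have equal potential, and a stationary profile connects them (Section~\ref{sec:wave}). After a small change of section sizes and puncturing, the profile persists up to a single scalar residual, which we call the force.

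\medskip\noindent\textbf{2. Cancellation of the force.}
Let the section sizes vary analytically on a long scale $L$. The force depends on the location of the wave. Correcting the puncturing by the current force halves that force and narrows its strip of analyticity by a constant. Order $L$ corrections leave an exponentially small force at every location (Section~\ref{sec:taper}).

\medskip\noindent\textbf{3. A decoding path.}
Sliding the wave along the chain gives a continuous family of approximate fixed points. A few more transmitted bits turn each of them into a strict upper bound for its own update (Sections~\ref{sec:margin} and~\ref{sec:path}).

\medskip\noindent\textbf{4. The rate.}
The coupled potential is nearly constant along that family. It vanishes at the decoded end, and at the undecoded end it equals minus the total puncturing correction. That total is therefore nearly zero (Section~\ref{sec:rate}).

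\medskip\noindent\textbf{5. Finite graphs.}
We expose the random graph while making the decoder follow the path on a fixed schedule. A margin slightly larger than the standard deviation in each section suffices. An expansion estimate removes the last erasures (Section~\ref{sec:finite}).

\subsection{Relation to previous work}\label{sec:related}
Coupled MN codes were introduced in~\cite{MN2011}. They were shown to achieve BEC capacity for particular degrees in~\cite{MN2013,MN2014}, using the vector potential of~\cite{Vector2012}, and for all $\ell>r\geq2$, $g\geq2$ in~\cite{Kasai2026}. From~\cite{Kasai2026} we quote the positivity of fixed-point potentials and adapt the endpoint identity and the auxiliary cap. Stationary waves of scalar coupled recursions were constructed in~\cite{Waves2015}.

Earlier methods for reducing the rate loss include partial and one-sided termination~\cite[Section V]{KMRU2010}, shortening of tail-biting codes~\cite{Cammerer2015}, nonuniform coupling weights~\cite{Schmalen2017}, and multidimensional coupling~\cite{MD2013,Kasai2026}. A position-dependent channel is used to start the wave in~\cite{Cammerer2015,Jerkovits2018}. These works lower the cost of the seed. The construction here recovers that cost later in the chain. Finite-length scaling laws for conventional chains are developed in~\cite{Olmos2015}.

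Other code families have scaling exponent at or near two on the BEC. LT codes use logarithmic average degree~\cite{LT2002}. Large-kernel polar codes reach any fixed exponent above two with $O(n\log n)$ operations~\cite{FHMV}, and approach the optimal tradeoff with error probability~\cite{Wang2021}. A recent preprint obtains exponent $2+o(1)$ for Reed--Muller codes under MAP decoding~\cite{RM2026}. Bounded complexity per bit was obtained in~\cite{PSU2005}, in the limit of infinite length, with punctured variables and irregular degrees. Theorem~\ref{thm:finite} combines fixed regular degrees with a polylogarithmic loss in the relation between length, gap, and error probability.

Three techniques come from elsewhere. The iteration on shrinking strips in Step 2 follows Neishtadt's exponentially accurate averaging~\cite{Neishtadt1984}. The socket labels in Step 5 adapt the analysis of $k$-cores by Janson and Luczak~\cite{Janson2007}. Proposition~\ref{prop:converse} adapts the area argument of Sason and Wiechman~\cite{Sason2009}.

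\section{Preliminaries and a sufficient condition for finite graphs}\label{sec:prelim}
This section defines the ensembles and states the condition that links Steps 1--4 to Step 5. Bold symbols denote two-component vectors or profiles. Their inequalities and minima are componentwise.

\begin{definition}[Coupled MN ensembles]\label{def:ensemble}
A base matrix $N=(N_{ij})$ is indexed by an interval of $V$ integers, and its entries are nonnegative multiples of $\ell$. Its coupling width is the largest $|i-j|$ with $N_{ij}>0$. Put
\[
 M_i=\sum_jN_{ij},\qquad M'_j=\sum_iN_{ij},\qquad |N|=\sum_{i,j}N_{ij}.
\]
Position $i$ has $rM_i/\ell$ \emph{hidden} variables of degree $\ell$ (type 1) and $M_i$ \emph{visible} variables of degree $g$ (type 2). Position $j$ has $M'_j$ checks, each with $r$ sockets of type 1 and $g$ of type 2. The class $(i,j,k)$ consists of $N_{ijk}$ edges of type $k$ from variable position $i$ to check position $j$, where $N_{ij1}=rN_{ij}$ and $N_{ij2}=gN_{ij}$. At each position, the variable sockets and the check sockets of each type are divided uniformly among their classes. The two sides of each class are matched uniformly.

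A set $\Act$ of positions with $M_i>0$ is \emph{active}. Variables elsewhere are shortened, that is, fixed to zero. At $i\in\Act$, a uniformly chosen set of $n_i\leq M_i$ visible variables is transmitted. The other active variables are punctured. All random choices are independent. The block length is $n=\sum_{i\in\Act}n_i$, and the design rate is $k_0/n$, where
\begin{equation}\label{eq:design}
 k_0=(1+r/\ell)\sum_{i\in\Act}M_i-|N|.
\end{equation}
\end{definition}

The MN check and variable maps are the polynomials
\begin{align*}
 Q(a,b)&=\bigl(1-(1-a)^{r-1}(1-b)^g,\ 1-(1-a)^r(1-b)^{g-1}\bigr),\\
 f(\by;\eps)&=(y_1^{\ell-1},\ \eps y_2^{g-1}).
\end{align*}
Both preserve order on $[0,1]^2$, and $Q(\bz)\geq\bz$ there. Put $P_{ij}=N_{ij}/M_i$ and $P'_{ji}=N_{ij}/M'_j$, omitting empty sections. A visible variable at $i\in\Act$ is unobserved with probability $\eps_i=1-(1-\eps)n_i/M_i$. Density evolution starts from $\bu_i=(1,\eps_i)$ and iterates
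\begin{equation}\label{eq:DE}
 \bz_j=\sum_{i\in\Act}P'_{ji}\bu_i,\qquad
 \by_i=\sum_jP_{ij}Q(\bz_j),\qquad
 (\F_N\bu)_i=f(\by_i;\eps_i).
\end{equation}
The posterior erasure probabilities are $y_{i1}^\ell$ and $\eps_iy_{i2}^g$. Multiplying $N$ and all $n_i$ by an integer $t$ changes neither $\F_N$ nor the design rate. We call the result the \emph{$t$-fold ensemble}.

Let $D=\operatorname{diag}(r,g)$, and define
\begin{gather*}
 F(\by;\eps)=\frac r\ell y_1^\ell+\eps y_2^g,\qquad
 G(a,b)=ra+gb+(1-a)^r(1-b)^g-1,\\
 \Psi(\bz)=Q(\bz)\tp D\bz-G(\bz).
\end{gather*}
Direct calculation gives
\begin{equation}\label{eq:primitives}
 \nabla F=Df,\qquad \nabla G=DQ,\qquad d\Psi=(dQ)\tp D\bz,\qquad \Psi(1,b)=1.
\end{equation}
Set $\eps_*=1-r/\ell$, $\bb=(1,\eps_*)$, $T(\bz)=f(Q(\bz);\eps_*)$, and $U(\bz)=\Psi(\bz)-F(Q(\bz);\eps_*)$. The points $0$ and $\bb$ are fixed by $T$, and $U(0)=U(\bb)=0$. We quote the following result, which is the case $\eps=\eps_*$ of \cite[Lemma 6.3]{Kasai2026} together with the classification preceding it.

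\begin{lemma}[Fixed-point positivity; Kasai]\label{lem:positive}
For $\ell>r\geq2$ and $g\geq2$, every fixed point of $T$ in $[0,\bb]$ other than $0$ and $\bb$ has $U>0$.
\end{lemma}

Let $J_-$ and $J_+$ be the Jacobian matrices of $T$ at $0$ and $\bb$. The matrix $J_-$ vanishes unless $g=2$, when its only nonzero row is the second, $\eps_*(r,1)$. The matrix $J_+$ vanishes unless $r=2$, when its only nonzero entry is the upper left one, $(\ell-1)(2/\ell)^g<1$. Taking $e_2/e_1$ large therefore gives a positive vector $\be$ and $\theta_0<1$ with
\begin{equation}\label{eq:stable}
 J_\pm\be\leq\theta_0\be,\qquad re_1+ge_2=1.
\end{equation}
Put $\theta=(1+\theta_0)/2$. By Taylor's formula,
\begin{equation}\label{eq:small}
 f(Q(a\be);\eps')\leq\theta a\be
 \quad\text{for all small $a\geq0$ and all $\eps'$ near $\eps_*$}.
\end{equation}
We use the norm $|\bz|=\max_k|z_k|/e_k$, and write $\norm{\cdot}$ for the supremum over positions.

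\begin{definition}[Decoding path]\label{def:path}
A decoding path with margins $\zeta_i\in(0,1]$ is a continuous path of profiles $\bu\in([0,1]^2)^{\Act}$ that starts at the all-one profile and satisfies, at each of its points,
\begin{equation}\label{eq:path}
 (\F_N\bu)_{ik}\leq u_{ik}-\zeta_i\qquad\text{whenever }u_{ik}<1.
\end{equation}
Its last point is denoted by $\bu^{\rm end}$.
\end{definition}

\begin{theorem}[Transfer to finite graphs]\label{thm:transfer}
There are $K,c>0$, depending only on the degrees, with the following property. Suppose that $\Lambda\geq KV\log|N|$ and that the ensemble has a decoding path with margins
\[
 \zeta_i\geq KV\sqrt{\Lambda/M_i}\qquad(i\in\Act).
\]
Put $\gamma=\sqrt{\Lambda/((r+g)|N|)}$. With probability at least $1-\exp(-c\Lambda)$ over the code and the channel, $KV^2\gamma^{-1}\log(1/\gamma)$ SPA iterations leave at most $2M_i(u_{i1}^{\rm end}+u_{i2}^{\rm end})$ erased variables at every $i\in\Act$.
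\end{theorem}

The required margin does not depend on the length of the path. Section~\ref{sec:transfer} proves this theorem.

\section{The stationary wave and its perturbations}\label{sec:wave}
This section supplies Step 1. All its constants depend only on the degrees. Let $\omega$ be the standard Gaussian density, let $A$ be convolution with $\omega$, and put $\F\bu=f(AQ(A\bu);\eps_*)$.

\subsection{Existence at the capacity boundary}
Let $\bu:\R\to[0,\bb]$ be nondecreasing, and put $\bz=A\bu$ and $\by=AQ(\bz)$. The endpoint identity of~\cite[Lemma 3.1]{Kasai2026} also holds for the Gaussian kernel:
\begin{equation}\label{eq:endpoint}
 U(\bu(+\infty))-U(\bu(-\infty))=\int_\R(\by')\tp D(\bu-\F\bu)\,ds.
\end{equation}
Indeed, by~\eqref{eq:primitives} the derivative of $\Psi(\bz)-F(\by;\eps_*)$ is $(Q(\bz)')\tp DA\bu-(\by')\tp D\F\bu$. The function $Q(\bz)'$ is integrable, so the symmetric operator $A$ can be moved onto it under the integral sign.

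If $\bu$ has limits $0$ and $\bb$, then $0<\bz<\bb$ and $\bz'>0$. Every entry of the Jacobian matrix $\partial Q$ is positive on $(0,1)^2$. Consequently $\by'>0$ and $0<\F\bu<\bb$ everywhere.

\begin{lemma}[Stationary wave]\label{lem:wave}
There is a smooth nondecreasing profile $\bw=\F\bw$ with $0<\bw<\bb$, $\bw(-\infty)=0$, and $\bw(+\infty)=\bb$.
\end{lemma}
\begin{proof}
By~\eqref{eq:small}, choose $0<\bal\leq\bb$ with $T^h(\bal)\to0$ as $h\to\infty$. For $R>0$, consider the map that sends $\bu$ to $\min\{\bal,\F\bu\}$ on $(-\infty,0]$, to $\F\bu$ on $(0,R]$, and to $\bb$ on $(R,\infty)$. It preserves order and spatial monotonicity. Its iterates from the constant $\bb$ decrease to a fixed point $\bu_R$, and $\bu_R$ decreases with $R$. The left limit $\mathbf p$ of $\bu_R$ satisfies $\mathbf p\leq\bal$ and $\mathbf p\leq T(\mathbf p)$, so it is zero.

For $\bu_R$, the left side of~\eqref{eq:endpoint} vanishes. The integrand is positive on $(R,\infty)$ and zero on $(0,R]$. It must therefore be negative somewhere on $(-\infty,0]$. By monotonicity, some component of $\F\bu_R(0)$ exceeds that of $\bal$.

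Let $\bu=\lim_{R\to\infty}\bu_R$. Then $\F\bu(0)\neq0$, $\bu(-\infty)=0$, and $\bu\leq\F\bu$, with equality on $(0,\infty)$. Thus $\bu(+\infty)$ is a nonzero fixed point of $T$, and its potential is nonpositive by~\eqref{eq:endpoint}. Lemma~\ref{lem:positive} (fixed-point positivity) identifies it as $\bb$. The integral in~\eqref{eq:endpoint} is now zero and $\by'>0$, so $\bu=\F\bu$ almost everywhere. Take $\bw=\F\bu$.
\end{proof}

\subsection{Reduction to a scalar force}
Put $\bZ=A\bw$ and $\bY=AQ(\bZ)$. The derivatives of the update with respect to the profile and the erasure parameter are
\[
 \Lin\bv=\partial f(\bY)\,A\bigl[\partial Q(\bZ)A\bv\bigr],\qquad \bB=(0,Y_2^{g-1}).
\]
The integral kernel of $\Lin$ has strictly positive entries. Define $\lambda(\bv)=\int(\bY')\tp D\bv$. The matrices $D\,\partial f$ and $D\,\partial Q$ are Hessians, hence symmetric. Using $\bw'=\partial f(\bY)\bY'$, $\bZ'=A\bw'$, and $\bY'=A[\partial Q(\bZ)\bZ']$ in turn gives the first of the identities
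\begin{equation}\label{eq:adjoint}
 \lambda(\Lin\bv)=\lambda(\bv),\qquad \lambda(\be)=1,\qquad
 \lambda(\chi\bB)=\int\varphi\chi,\quad\text{where }\varphi=(Y_2^g)'.
\end{equation}
Since $\bY$ increases from $0$ to $(1,1)$, the second follows from~\eqref{eq:stable}, and $\varphi$ is a probability density. Write $C_b$ for the complex Banach space of bounded continuous functions on $\R$.

\begin{lemma}[Nondegeneracy]\label{lem:inverse}
The map $(\bv,\mu)\mapsto((I-\Lin)\bv-\mu\be,\ v_1(0))$ is an isomorphism of $C_b^2\times\mathbb C$.
\end{lemma}
\begin{proof}
We have $|\Lin\bv(s)|\leq|\Lin\be(s)|\norm{\bv}$, and $\Lin\be(s)\to J_\pm\be$ as $s\to\pm\infty$. Multiplying the output by a compactly supported cutoff therefore splits $\Lin$ into an operator of norm less than one and an operator that is compact by the Arzel\`a--Ascoli theorem. The map in the statement is thus Fredholm of index zero, and it suffices to prove injectivity.

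Let $(\bv,\mu)$ be a real element of its kernel. Applying $\lambda$ gives $\mu=0$, so $\bv=\Lin\bv$. The componentwise absolute value $\bv^\sharp$ satisfies $\bv^\sharp\leq\Lin\bv^\sharp$. Both sides have the same value under $\lambda$, and $\bY'>0$, so they are equal. If $\bv\neq0$, positivity of the kernel makes $\bv^\sharp$ strictly positive. This contradicts $v_1(0)=0$.
\end{proof}

For small $\kappa,\chi\in C_b$, define
\begin{equation}\label{eq:perturbed}
 A_\kappa\bu(s)=\frac{\int\omega(h)\exp\bigl(\int_s^{s+h}\kappa\bigr)\bu(s+h)\,dh}
 {\int\omega(h)\exp\bigl(\int_s^{s+h}\kappa\bigr)\,dh},\qquad
 \F_{\kappa,\chi}\bu=f\bigl(AQ(A_\kappa\bu);\eps_*+\chi\bigr).
\end{equation}
If $\kappa=m'/m$, then $A_\kappa\bu=A(m\bu)/Am$. This is the average seen by a check when the variable sections have sizes proportional to $m$.

\begin{lemma}[The force]\label{lem:force}
Near the origin of $C_b\times C_b$ there are holomorphic Lipschitz maps $\bv(\kappa,\chi)$ and $\mu(\kappa,\chi)$, real for real arguments, such that
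\[
 \bw+\bv-\F_{\kappa,\chi}(\bw+\bv)=\mu\be.
\]
There is $C_0$ such that, if $a$ is small and $\norm\kappa,\norm\chi,\norm{\tilde\chi}\leq a$, then $\norm\bv+|\mu|\leq C_0a$ and
\begin{equation}\label{eq:force}
 \Bigl|\mu(\kappa,\tilde\chi)-\mu(\kappa,\chi)+\int\varphi\,(\tilde\chi-\chi)\Bigr|
 \leq C_0a\norm{\tilde\chi-\chi}.
\end{equation}
\end{lemma}
\begin{proof}
The update~\eqref{eq:perturbed} is holomorphic in $(\kappa,\chi,\bu)$ for small $\kappa$. Add the condition $v_1(0)=0$, and apply the holomorphic implicit function theorem with Lemma~\ref{lem:inverse} (nondegeneracy). Local uniqueness and complex conjugation give reality. Differentiation at the origin in a direction $\dot\chi$ gives $(I-\Lin)\dot\bv-\dot\chi\bB=\dot\mu\be$. By~\eqref{eq:adjoint}, $\dot\mu=-\int\varphi\dot\chi$. The estimates follow because the first two derivatives are locally bounded.
\end{proof}

\section{From the stationary wave to a tapered chain}\label{sec:taper}
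We now carry out Step 2 and the continuum part of Step 3. Fix a small $\eta>0$, and then let $L$ be a large integer. The constants in $O(\eta)$ and $O(\rho)$ depend only on the degrees. Other constants may also depend on $\eta$ and $\eps$. No constant depends on $L$, on a position, or on the wave location $X$. Define
\begin{equation}\label{eq:taper}
 m(x)=\exp\bigl(-\eta(\sqrt{L^2+x^2}-L)\bigr),\qquad
 \kappa=\frac{m'}m,\qquad
 \delta=m(L)=\exp\bigl(-(\sqrt2-1)\eta L\bigr).
\end{equation}
Let $\mathcal S_h=\{x\in\mathbb C:|\operatorname{Im}x|<h\}$. On $\mathcal S_{L/2}$ we have $\operatorname{Re}(L^2+x^2)>|x|^2$, so $\kappa$ is holomorphic there and $|\kappa|\leq\eta$. Write $\bw_X=\bw(\cdot-X)$, and define the translates $\bB_X$ and $\Lin_X$ in the same way.

\subsection{Cancelling the force at every location}
\begin{proposition}[Compensating profile]\label{prop:family}
There is a holomorphic function $\chi=O(\eta)$ on $\mathcal S_{L/4}$, real on $\R$, and there are real profiles $\bu_X$, $X\in\R$, such that
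\begin{equation}\label{eq:family}
 \bu_X-\F_{\kappa,\chi}\bu_X=\mu_X\be,\qquad |\mu_X|\leq\delta^2.
\end{equation}
Moreover, $\norm{\bu_X-\bw_X}=O(\eta)$ and $\norm{\bu_X-\bu_{X'}}\leq C|X-X'|$.
\end{proposition}

The same function $\chi$ serves for all wave locations. It will determine the puncturing pattern.
\begin{proof}
Choose $H$, depending only on the degrees, so that $\int\varphi(s)\min\{2,|s|/H\}\,ds\leq1/4$. Starting from $\chi_0=0$, define
\[
 \mu_h(X)=\mu\bigl(\kappa(X+\cdot),\chi_h(X+\cdot)\bigr),\qquad \chi_{h+1}=\chi_h+\mu_h.
\]
We claim that, for $h\leq L/(4H)$, both $\chi_h$ and $\mu_h$ are holomorphic on $\mathcal S_{L/2-hH}$ and satisfy there
\[
 |\chi_h|\leq2C_0\eta(1-2^{-h}),\qquad |\mu_h|\leq a_h:=C_0\eta2^{-h}.
\]
Translation of a bounded holomorphic function is a holomorphic map from its strip into $C_b$. Lemma~\ref{lem:force} (the force) therefore gives holomorphy at each step, as well as the case $h=0$. The bound on $\chi_{h+1}$ follows by addition. Take $\eta$ so small that $C_0(1+2C_0)\eta\leq1/4$. Then~\eqref{eq:force} gives
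\[
 |\mu_{h+1}(X)|\leq\int\varphi(s)\,|\mu_h(X)-\mu_h(X+s)|\,ds+a_h/4.
\]
On the next strip, Cauchy's estimate gives $|\mu_h'|\leq a_h/H$. The difference under the integral is thus at most $a_h\min\{2,|s|/H\}$. Hence $|\mu_{h+1}|\leq a_h/2$, as claimed.

Stop at $h=\lfloor L/(4H)\rfloor$ and set $\chi=\chi_h$. If $\eta\leq(\log2)/(4H)$ and $L$ is large, then $a_h\leq\delta^2$. Put
\[
 \bu_X(x)=\bigl[\bw+\bv(\kappa(X+\cdot),\chi(X+\cdot))\bigr](x-X).
\]
Translating the equation in Lemma~\ref{lem:force} gives~\eqref{eq:family}. That equation makes $\bu_X$ uniformly Lipschitz in $x$, since Gaussian averages of bounded functions and $\chi$ are Lipschitz. The arguments of $\bv$ are Lipschitz in $X$. These two facts give the last assertion.
\end{proof}

\subsection{Range and tails}
The implicit function theorem does not ensure that the components of $\bu_X$ are probabilities. The following estimate controls their range and their tails, and later their response to a margin.

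\begin{lemma}[Weighted linearization]\label{lem:weighted}
Let $\eta\leq\rho\leq1$, and let $W>0$ be a function whose logarithm is $\eta$-Lipschitz. Let $\bu,\tilde\bu$ be real measurable profiles within $\rho$ of $\bw_X$, and let $\chi_0,\chi_1$ be real functions bounded by $\rho$. If $\tilde\bu-\bu=W\bxi$ and $\chi_1-\chi_0=W\xi_0$, then
\[
 \F_{\kappa,\chi_1}\tilde\bu-\F_{\kappa,\chi_0}\bu
 =W\bigl[\Lin_X\bxi+\xi_0\bB_X+O(\rho)(\norm\bxi+\norm{\xi_0})\bigr].
\]
\end{lemma}
\begin{proof}
Integrate the derivative of the update along the segment between the two arguments. Its coefficients are uniformly within $O(\rho)$ of those at $\bw_X$. At displacement $h$, the kernels of $W^{-1}AW$ and $W^{-1}A_\kappa W$ equal $\omega(h)[1+O(\eta)\exp(3|h|)]$. Both operators are therefore within $O(\eta)$ of $A$ in the supremum operator norm.
\end{proof}

By~\eqref{eq:stable}, we can fix $\rho$ small and then $S$ large, independently of $\eta$, with two properties. First, $\bw$ is within $\rho/2$ of its limits outside $[-S,S]$. Second, for small $\eta$, the profiles in Lemma~\ref{lem:weighted} satisfy
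\begin{equation}\label{eq:contract}
 |\F_{\kappa,\chi}\tilde\bu-\F_{\kappa,\chi}\bu|(x)\leq\theta\,W(x)\norm{(\tilde\bu-\bu)/W}
 \qquad(|x-X|\geq S).
\end{equation}
We may enlarge $S$ before fixing $\eta$. Put $\mathbf b(x)=(1,\eps_*+\chi(x))$. Since $Q(1,b)=(1,1)$ for every $b$, both $0$ and $\mathbf b$ are exact fixed points of $\F_{\kappa,\chi}$.

\begin{lemma}[Range and tails]\label{lem:tails}
Every value of $\bu_X$ is within $O(\delta^2)$ of $[0,1]^2$. Moreover, $\bu_X(x)=O(\delta^2)$ for $x\leq X-L$, and $\bu_X(x)=\mathbf b(x)+O(\delta^2)$ for $x\geq X+L$.
\end{lemma}
\begin{proof}
Let $\bu$ be the componentwise projection of $\bu_X$ onto $[0,1]^2$, and put $a=\norm{\bu_X-\bu}$. For small $\eta$ the two profiles agree on $|x-X|\leq S$, where $\bw_X$ stays away from the boundary of the square. The values of $\F_{\kappa,\chi}\bu$ lie in the square. Thus~\eqref{eq:family} and~\eqref{eq:contract}, with $W=1$, give $a\leq\theta a+\delta^2$.

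Next let $\bu$ equal $0$ for $x<X-S$, equal $\mathbf b$ for $x>X+S$, and equal $\bu_X$ in between. At a point with $|x-X|>S$, this profile agrees with an exact fixed point within distance $|x-X|-S$. The Gaussian tails give $|\F_{\kappa,\chi}\bu-\bu|(x)\leq C\exp(-|x-X|)$ there. Take $W(x)=\delta^2+\exp(-\eta|x-X|)$. The finite number $a=\norm{(\bu_X-\bu)/W}$ satisfies $a\leq\theta a+C$ by~\eqref{eq:family} and~\eqref{eq:contract}. Finally, $\exp(-\eta L)\leq\delta^2$.
\end{proof}

\subsection{Adding a margin}\label{sec:margin}
Smaller sections fluctuate more, so the margin should be proportional to $m^{-1/2}$. Put
\begin{equation}\label{eq:sigma}
 \sigma(x)=\frac{\delta}{\sqrt{m(x)+\delta}},\qquad
 \tilde\eps(x)=\eps_*+\chi(x)-\sigma(x).
\end{equation}
Then $\delta/\sqrt2\leq\sigma\leq\sqrt\delta$, and $\log\sigma$ is $\eta$-Lipschitz. Since $\eps<\eps_*$, small $\eta$ and large $L$ ensure $\eps<\tilde\eps<1$.

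By~\eqref{eq:adjoint}, $\lambda(\be-\bB)=0$. Lemma~\ref{lem:inverse} (nondegeneracy) therefore gives a bounded real solution of
\begin{equation}\label{eq:psi}
 (I-\Lin)\bpsi=\be-\bB.
\end{equation}
Its limits at $\pm\infty$ are $\bpsi_\pm=(I-J_\pm)^{-1}(\be-\bB(\pm\infty))$, because~\eqref{eq:psi} bounds the upper limit of $|\bpsi-\bpsi_\pm|$ by $\theta_0$ times itself. The explicit matrices $J_\pm$ give
\begin{equation}\label{eq:psilimits}
 \bpsi_-\geq\be,\qquad \bpsi_++(0,1)\geq\be.
\end{equation}
We take $S$ large enough that $\bpsi\geq\be/2$ on $(-\infty,-S]$.

\begin{lemma}[Strict upper bounds]\label{lem:strict}
The profiles $\tilde\bu_X=\bu_X+\sigma\,\bpsi(\cdot-X)$ satisfy
\begin{equation}\label{eq:strict}
 \F_{\kappa,\chi-\sigma}\tilde\bu_X\leq\tilde\bu_X-\tfrac34\sigma\be,
 \qquad 0\leq\tilde\bu_X\leq1+C\sigma.
\end{equation}
On $|x|\leq2L$, we have $\tilde\bu_{-3L}\geq(1,\tilde\eps)+\sigma\be/2$ and $|\tilde\bu_{3L}|\leq C\sigma$.
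\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:weighted} (weighted linearization) with $W=\sigma$, $\xi_0=-1$, and a radius of order $\eta$. Together with~\eqref{eq:family} and~\eqref{eq:psi}, it gives
\[
 \tilde\bu_X-\F_{\kappa,\chi-\sigma}\tilde\bu_X=\mu_X\be+\sigma[\be+O(\eta)].
\]
Since $\delta^2=o(\sigma)$, the first inequality follows. Lemma~\ref{lem:tails} (range and tails) gives the upper bound on $\tilde\bu_X$. It also gives nonnegativity for $x\leq X-S$, where $\bpsi(x-X)\geq\be/2$. For $x\geq X-S$ we have $\tilde\bu_X\geq\bw(-S)-O(\eta)>0$. The endpoint statements follow from Lemma~\ref{lem:tails} and~\eqref{eq:psilimits}.
\end{proof}

\section{Tapered MacKay--Neal ensembles}\label{sec:ensemble}
We now sample the continuum construction to complete Steps 3 and 4. From here on, $\eta$ is fixed.

\subsection{The base matrix}
For $i,j\in\Z$, define
\begin{equation}\label{eq:base}
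 x_i=\frac iL,\qquad M=\frac{L^8}{\delta^2},\qquad
 \nu_{ij}=\frac ML\,m(x_i)\,\omega(x_i-x_j),\qquad
 N_{ij}=\ell\lfloor\nu_{ij}/\ell\rfloor.
\end{equation}
For large $L$ we have $\log M\leq L$, so $N_{ij}>0$ forces $|x_i-x_j|\leq2\sqrt L$. It also forces $Mm(x_i)\geq1$, and hence $|x_i|\leq1.6L$. We can therefore index $N$ by $|i|,|j|\leq2L^2$. Thus $V=4L^2+1$, and the coupling width is at most $2L^{3/2}\leq V^{3/4}$. Set
\[
 \Act=\{i:|x_i|\leq L\},\qquad
 n_i=\Bigl\lceil M_i\frac{1-\tilde\eps(x_i)}{1-\eps}\Bigr\rceil,\qquad \sigma_i=\sigma(x_i).
\]
Then $n_i\leq M_i$ and $\eps_i\leq\tilde\eps(x_i)$.

Row $i$ and column $i$ of $\nu$ both have sums comparable to $Mm(x_i)$. Rounding removes $O(L^{3/2})$ from each of these sums, by the band estimate and the Gaussian tail. Hence $M_i\asymp Mm(x_i)$ on $\Act$, where $m(x_i)\geq\delta$. On $|x|\leq2L$ we have $x^2/(4L)\leq\sqrt{L^2+x^2}-L\leq x^2/(2L)$. So the sums of $m(x_i)$ and of $m(x_i)^{1/2}$ over $\Act$ both have order $L^{3/2}$. Beyond $|x|=L$, the function $m$ decays at rate at least $\eta/\sqrt2$. It follows that
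\begin{equation}\label{eq:sizes}
 |N|\asymp ML^{3/2},\qquad \sum_{i\notin\Act}M_i\leq C\delta|N|,\qquad
 \sum_{i\in\Act}M_i\sigma_i\leq C\delta|N|.
\end{equation}

\subsection{Discrete averaging and the decoding path}\label{sec:path}
The \emph{ideal update} is~\eqref{eq:DE} on all of $\Z$, without shortening, with weights obtained from $\nu$ in place of $N$. Its erasure parameters are samples of a given function.

\begin{lemma}[Sampling and rounding]\label{lem:discrete}
Consider either $\bu_X$ with erasure function $\eps_*+\chi$, or $\tilde\bu_X$ with erasure function $\tilde\eps$. The ideal update of its samples equals its sampled continuum update up to $O(\delta^2)$. For any uniformly bounded input, replacing the weights of $\nu$ by those of $N$ changes the unshortened update at $i\in\Act$ by $O(\sigma_i^2)$.
\end{lemma}
\begin{proof}
A Gaussian average of a bounded function extends to a bounded holomorphic function on $\mathcal S_2$. Equations~\eqref{eq:family} and~\eqref{eq:psi} give the same property for $\bu_X$ and $\bpsi$. It holds for $\sigma$ because $|\arg m|\leq2\eta$ on this strip. Also $Am(x)=m(\operatorname{Re}x)(1+O(\eta))$ there. Thus, for either profile $\bu$, both $\bu$ and $Q(A(m\bu)/Am)$ are holomorphic and uniformly bounded on $\mathcal S_2$.

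Each average at a real point $x$ is a quotient of two integrals. For the inner average, divide both integrands by $m(x)$. Every integrand $h$ is then holomorphic on $\mathcal S_2$ and satisfies $|h(s)|\leq C\exp(-(\operatorname{Re}s-x)^2/4)$, and the denominators are bounded below. Poisson summation, with the Fourier integrals shifted to $\operatorname{Im}s=\pm1$, gives
\[
 \frac1L\sum_ih(x_i)=\int h+O(\exp(-2\pi L)).
\]
This proves the first assertion.

Rounding changes the normalized weights at position $j$ by at most $CL^2/(Mm(x_j))$ in total variation. For an empty section, keep the ideal weights. Averaging this bound over $j$ with the ideal Gaussian weights of row $i$ gives $CL^2/(Mm(x_i))$. Changing the two averages one at a time thus costs at most $C\delta^2/m(x_i)$, which is at most $2C\sigma_i^2$ on $\Act$.
\end{proof}

\begin{proposition}[A decoding path]\label{prop:path}
The ensemble~\eqref{eq:base} has a decoding path with margins $\zeta_i=\frac12\sigma_i\min\{e_1,e_2\}$, length $O(L)$ in the supremum norm, and $\norm{\bu^{\rm end}}\leq C\sqrt\delta$.
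\end{proposition}
\begin{proof}
Put $\bar\bu_{X,i}=\min\{1,\tilde\bu_X(x_i)\}$. Let $\bz_j$ and $\bar\bz_j$ be the ideal check averages of $\tilde\bu_X$ and $\bar\bu_X$. By~\eqref{eq:strict}, $0\leq\bz_j\leq1+C\sigma_j$ and $0\leq\bar\bz_j\leq\min\{1,\bz_j\}$. Since $\partial Q\geq0$ on the unit square, Taylor's formula gives
\[
 Q(\bar\bz_j)\leq Q(\min\{1,\bz_j\})\leq Q(\bz_j)+C\sigma_j^2.
\]
Truncation at one therefore raises the ideal update at $i$ by at most $C\sigma_i^2$. Now round the weights using Lemma~\ref{lem:discrete} (sampling and rounding). Shortening and replacing $\tilde\eps(x_i)$ by $\eps_i$ can only lower the update. For large $L$ we obtain
\[
 (\F_N\bar\bu_X)_i\leq\tilde\bu_X(x_i)-\tfrac34\sigma_i\be+O(\sigma_i^2)
 \leq\tilde\bu_X(x_i)-\tfrac12\sigma_i\be\qquad(i\in\Act).
\]
This is~\eqref{eq:path} for $\bar\bu_X$.

The path runs linearly from the all-one profile to $\bar\bu_{-3L}$, and then follows $\bar\bu_X$ for $-3L\leq X\leq3L$. On the first segment, Lemma~\ref{lem:strict} (strict upper bounds) shows that the first components equal one. Any second component below one is at least $\eps_i+\zeta_i$, whereas its update is at most $\eps_i$. So~\eqref{eq:path} holds there too. The length bound follows from Proposition~\ref{prop:family} (compensating profile) and the Lipschitz continuity of $\bpsi$. Lemma~\ref{lem:strict} bounds the endpoint.
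\end{proof}

\subsection{The potential identity and the rate}\label{sec:rate}
The correction $\chi$ is bounded only by $O(\eta)$ pointwise. Step 4 shows that its weighted average is exponentially small.

\begin{proposition}[Recovery of the rate]\label{prop:rate}
We have $|\sum_iM_i\chi(x_i)|\leq CL\delta|N|$, and the design rate is at least $1-\eps-CL\delta$.
\end{proposition}
\begin{proof}
For a profile on all positions of $N$, form $\bz_j$ and $\by_i$ as in~\eqref{eq:DE}, but without shortening. Write $\chi_i=\chi(x_i)$, and define
\[
 \Phi(\bu)=\sum_jM'_j\Psi(\bz_j)-\sum_iM_iF(\by_i;\eps_*+\chi_i).
\]
The relations~\eqref{eq:primitives} and $M'_jP'_{ji}=M_iP_{ij}$ give
\begin{equation}\label{eq:dPhi}
 d\Phi=\sum_iM_i\,(d\by_i)\tp D\bigl[\bu_i-f(\by_i;\eps_*+\chi_i)\bigr].
\end{equation}
Integrate along the Lipschitz path $\bu_i=\bu_X(x_i)$, $-3L\leq X\leq3L$. By~\eqref{eq:family} and Lemma~\ref{lem:discrete} (sampling and rounding), the bracket is $O(\sigma_i^2)=O(\delta)$ on $\Act$. It is bounded at the other positions, whose total weight is $O(\delta|N|)$. Hence $\Phi$ changes by $O(L\delta|N|)$.

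By Lemma~\ref{lem:tails} (range and tails), the endpoints are within $O(\delta^2)$ of the samples of $\mathbf b$ and of $0$. We have $\Phi(0)=0$. Since $Q(1,b)=(1,1)$ and $\Psi(1,b)=1$ for every $b$,
\begin{equation}\label{eq:top}
 \Phi(\mathbf b)=\sum_jM'_j-\sum_iM_i(r/\ell+\eps_*+\chi_i)=-\sum_iM_i\chi_i.
\end{equation}
This proves the first assertion. With~\eqref{eq:design} and~\eqref{eq:sizes}, it gives
\[
 k_0\geq\Bigl(\frac r\ell-C\delta\Bigr)|N|,\qquad
 (1-\eps)n\leq\sum_{i\in\Act}M_i\Bigl(\frac r\ell-\chi_i+\sigma_i\Bigr)+V
 \leq\Bigl(\frac r\ell+CL\delta\Bigr)|N|.
\]
Taking the quotient proves the second.
\end{proof}

\subsection{Completion of the density-evolution results}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For small $\Delta$, take the least sufficiently large $L$ for which the loss $CL\delta$ in Proposition~\ref{prop:rate} is at most $\Delta$. Then
\begin{equation}\label{eq:choice}
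 L\asymp\log(1/\Delta),\qquad \delta\asymp\Delta/L.
\end{equation}
This gives the claims about $V$ and the design rate.

The margins in Proposition~\ref{prop:path} (a decoding path) are at least a constant times $\delta$. The map $\F_N$ preserves order, and its Lipschitz constant depends only on the degrees. Hence there is $c>0$ such that $\F_N\bu\leq\tilde\bu$ for any two points $\bu,\tilde\bu$ of the path within distance $c\delta$. Density evolution is therefore below $\bu^{\rm end}$ after $O(L/\delta)$ iterations. It then tends to zero geometrically by~\eqref{eq:small}. Finally, $L/\delta=O(\Delta^{-1}\log^2(1/\Delta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Here $N$ is arbitrary. Write the decreasing density evolution as $\bv_j^0=(1,1)$, $\by_i^s=\sum_jP_{ij}\bv_j^s$, $\bu_i^s=f(\by_i^{s-1};\eps_i)$, and $\bv_j^s=Q(\bz_j^s)$. Put $\langle\bu,\bv\rangle=\sum_{i\in\Act,j}N_{ij}\bv_j\tp D\bu_i$. Telescoping gives
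\[
 \sum_{s\geq1}\langle\bu^s,\bv^{s-1}-\bv^s\rangle
 +\sum_{s\geq1}\langle\bu^s-\bu^{s+1},\bv^s\rangle=\langle\bu^1,\bv^0\rangle.
\]
Because $\nabla G=DQ$ preserves order, the second sum is at least $\sum_jM'_jG(\bz_j^1)\geq\langle\bu^1,\bv^0\rangle-|N|$. The first sum is thus at most $|N|$. It consists of upper Riemann sums for $F$, and equals $\sum_{i\in\Act}M_i(r/\ell+\eps_i+E_i)$, where $E_i\geq0$ is the excess of the upper sum over the integral. By~\eqref{eq:design},
\[
 \sum_{i\in\Act}M_iE_i\leq(1-\eps)n-k_0\leq\Delta\sum_{i\in\Act}M_i.
\]
Suppose the stated erasure level is reached at iteration $h$. By Markov's inequality, positions carrying at least half of the weight have $y_{i1}^h\leq1/2$. The slope of $y^{\ell-1}$ is bounded below on $[1/2,1]$, and this interval is crossed in at most $h$ steps. The Cauchy--Schwarz inequality gives $E_i\geq2c_\ell/h$ at these positions. Hence $h\geq c_\ell/\Delta$.
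\end{proof}

\section{Finite codes}\label{sec:finite}
Step 5 concerns about $\Delta^{-1}$ iterations on a graph with about $\Delta^{-2}$ nodes, far beyond the depth at which the graph resembles a tree. We use the equivalence of SPA on the BEC with peeling~\cite{Luby2001}: in each iteration, every check with exactly one unknown socket recovers the variable on that socket.

\subsection{Following a path on a random graph}\label{sec:transfer}
This subsection proves Theorem~\ref{thm:transfer} (transfer to finite graphs) for an arbitrary ensemble. Its constants depend only on the degrees, and $K$ is large.

Replace each coordinate of the path by its running minimum. Order preservation shows that~\eqref{eq:path} still holds, and the endpoint does not increase. Note that $u_{ik}\geq\zeta_i$. With $\bz_j$ from~\eqref{eq:DE}, put
\[
 \beta_i=\sqrt{\Lambda V/M_i},\qquad \beta'_j=\sqrt{\Lambda V/M'_j},\qquad
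 v_{jk}=\min\{1,Q_k(\bz_j)+2(r+g)\beta'_j\}.
\]
Prepend an interval during which $\bu$ is the all-one profile and each $v_{jk}$ decreases linearly from one to this initial value. All these coordinates are now nonincreasing and start at one.

Consider a nonempty class $(i,j,k)$ with $i\in\Act$. Abbreviate $u=u_{ik}$ and $v=v_{jk}$, and put $\gamma_{ij}=\sqrt{\Lambda/N_{ij}}$. Define
\begin{equation}\label{eq:thresholds}
 p^\circ=\min\bigl\{1,v+\gamma_{ij}(1+\sqrt{v/u})\bigr\},\qquad
 q^\circ=\min\bigl\{1,u+\gamma_{ij}(1+\sqrt{u/v})\bigr\}.
\end{equation}
Let $p=p_{ijk}$ and $q=q_{ijk}$ be their running minima. They will be the scheduled erasure levels on the variable side and the check side of the class.

\begin{lemma}[The schedule]\label{lem:schedule}
Put $\hat y_{ik}=\sum_jP_{ij}p_{ijk}$ and $\hat z_{jk}=\sum_{i\in\Act}P'_{ji}q_{ijk}$. At all times,
\begin{equation}\label{eq:consistent}
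 Q(\hat\bz_j)\leq\bv_j,\qquad f(\hat\by_i;\eps_i)\leq\bu_i.
\end{equation}
Moreover, with $J=N_{ijk}pq$,
\begin{equation}\label{eq:surplus}
 J-N_{ijk}qv\geq\sqrt{\Lambda J}\ \text{ if }p=p^\circ<1,\qquad
 J-N_{ijk}pu\geq\sqrt{\Lambda J}\ \text{ if }q=q^\circ<1.
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality and $v_{jk}\geq z_{jk}$ give
\[
 \hat z_{jk}\leq z_{jk}+\beta'_j\bigl(1+\sqrt{z_{jk}/v_{jk}}\bigr)\leq z_{jk}+2\beta'_j.
\]
The row sums of $\partial Q$ are at most $r+g$, which proves the first part of~\eqref{eq:consistent}.

For the second part we may assume $u=u_{ik}<1$. Write $\beta=\beta_i$ and $y=\sum_jP_{ij}v_{jk}$. Write the $k$th component of $f$ as $ay^d$, with $a\leq1$ and $d\geq1$. Since $N_{ij}\leq M'_j$,
\[
 \sum_jP_{ij}\beta'_j\leq\frac{\sqrt{\Lambda V}}{M_i}\sum_j\sqrt{N_{ij}}\leq\sqrt V\beta.
\]
The margin is at least $K\sqrt V\beta$, so $ay^d\leq u-K\beta/2$. Cauchy--Schwarz also gives
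\[
 h:=\max\{0,\hat y_{ik}-y\}\leq\beta\bigl(1+\sqrt{y/u}\bigr).
\]
If $h\leq y$, then $a(y+h)^d-ay^d\leq Cay^{d-1}h\leq2C\beta$, because $(ay^{d-1})^2y\leq ay^d\leq u$. If $h>y$, then $u\geq\beta$ gives $h\leq\beta+\sqrt{\beta h}$. In that case $h\leq3\beta$ and $a\hat y_{ik}^d\leq2h\leq6\beta$. For large $K$, both cases give $a\hat y_{ik}^d\leq u$.

Suppose $p=p^\circ<1$, and put $s=\sqrt{v/u}$. Since $u$ is nonincreasing, $q\geq\min\{1,u+\gamma_{ij}\}$. Thus $p/q\leq\max\{s^2,1+s\}\leq(1+s)^2$, and
\[
 p-v=\gamma_{ij}(1+s)\geq\gamma_{ij}\sqrt{p/q}.
\]
Multiplying by $N_{ijk}q$ and using $N_{ijk}\geq N_{ij}$ proves the first part of~\eqref{eq:surplus}. The second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
There are $O(V^2)$ coordinates $u,v,p,q$. Each is continuous, nonincreasing, and confined to $[\gamma,1]$. Divide the path into $O(V^2\gamma^{-1}\log(1/\gamma))$ stages, during each of which no coordinate changes by a factor greater than $1+\gamma/30$.

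\emph{Exposure of the matching.}
Reveal the allocation of sockets to classes and the set of variables observed through the channel. Match the classes at shortened positions uniformly, and call their check sockets \emph{marked}. Give each socket of the other classes an independent uniform label in $[0,1]$. A variable socket is marked when its label exceeds the current $p$ of its class. A check socket is marked when its label exceeds the current $q$.

A variable socket is \emph{ready} if its variable is observed or has a marked socket. A check socket is ready if it is marked or all the other sockets of its check are marked. During a stage, readiness refers to the marks at the beginning of that stage.

Within a stage, lower the thresholds one at a time to their next values. Whenever an unmatched socket becomes marked, match it to the first unmatched ready socket on the opposite side of its class, in a fixed order. If none exists, record a failure and use the first unmatched socket instead. After the last stage, complete the matchings uniformly.

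Given the history, the labels of the unmatched sockets are independent and uniform below their thresholds. The next one to be marked is therefore uniform on its side, and its partner does not depend on which one it is. This procedure generates uniform matchings. Also, lowering a threshold by a factor $a$ retains each unmatched socket on that side independently with probability $a$. At the end of a stage, the number $R$ of unmatched sockets on either side of a class consequently has distribution
\begin{equation}\label{eq:binomial}
 R\sim\operatorname{Bin}(N_{ijk},pq).
\end{equation}

Marked sockets are always matched. Suppose no failure occurs. By induction, every variable on an edge matched by the end of stage $h$ is recovered within $h$ iterations. Indeed, a new edge has an endpoint that was ready and unmarked. If that is a variable socket, its variable was already known. If it is a check socket, all the other sockets of its check were already known.

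\emph{Probability of failure.}
Fix a class and a stage during which its $p$ decreases. Let $H$ be the number of check sockets in the class that are not ready. Lowering $p$ causes no failure if $R>H$.

Temporarily assign sockets to classes independently, with probabilities $P_{ij}$ or $P'_{ji}$, and transmit visible variables independently with probability $n_i/M_i$. In this model $H$ is a sum of independent contributions from checks, each at most $r+g$. Its mean is $N_{ijk}qQ_k(\hat\bz_j)\leq N_{ijk}qv$, evaluated at the beginning of the stage.

At some time in the stage, $p=p^\circ<1$. Take $J$ from~\eqref{eq:surplus} at that time. That inequality implies $J\geq\Lambda$. Also $\gamma J\leq\sqrt{\Lambda J}$, since $J\leq(r+g)|N|$. The choice of stages now gives
\[
 \mathbb ER\geq J-\tfrac1{10}\sqrt{\Lambda J},\qquad
 \mathbb EH\leq J-\tfrac9{10}\sqrt{\Lambda J}.
\]
The Chernoff and Bernstein inequalities show that each of the events $R\leq J-\frac12\sqrt{\Lambda J}$ and $H\geq J-\frac12\sqrt{\Lambda J}$ has probability at most $\exp(-c'\Lambda)$. A stage during which $q$ decreases is treated in the same way. There the mean number of variable sockets that are not ready is $N_{ijk}pf_k(\hat\by_i;\eps_i)\leq N_{ijk}pu$.

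If there is no failure, every variable that remains erased is unobserved and has no marked socket. In the independent model, the mean number of such variables at position $i$ is at most $M_i(u_{i1}^{\rm end}+u_{i2}^{\rm end})$, by~\eqref{eq:consistent}. This bound is at least $M_i\zeta_i^2\geq\Lambda$. The count exceeds twice the bound with probability at most $\exp(-c'\Lambda)$.

Formula~\eqref{eq:binomial} holds in the actual ensemble. Each of the other counts depends only on the allocation, observations, and labels in one section. Its actual distribution is obtained from the independent model by conditioning on the class sizes and on the number of transmitted variables. A multinomial vector with integer means is most likely to equal its mean. The conditioning event therefore has probability at least $((r+g)|N|+1)^{-2V-1}$. Conditioning and a union bound over all classes and stages cost a factor $\exp(CV\log|N|)$. For large $K$, this is at most $\exp(c'\Lambda/2)$.
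\end{proof}

\subsection{Removing the last erasures}
We return to the $t$-fold version of the ensemble~\eqref{eq:base}. In this subsection, $N_{ij}$, $M_i$, and $M'_j$ denote the enlarged counts. The active section sizes differ by a factor of at most $C/\delta$. Given a constant $C_1$, call a set of active variables \emph{sparse} if it has at most $C_1\sqrt\delta M_i$ elements at every position $i$.

\begin{lemma}[Expansion of sparse sets]\label{lem:expansion}
Let $g\geq3$. With probability tending to one as $L\to\infty$, uniformly in $t$, every sparse set of $s\geq1$ variables has more than $s/10$ checks joined to it by exactly one edge.
\end{lemma}
\begin{proof}
Fix a sparse set with $s_i$ variables and $h_i$ sockets at position $i$. Put $h=\sum_ih_i$, $\xi_i=h_i/M_i$, and $\xi=\max_i\xi_i$. Products below run over occupied positions. We have
\begin{equation}\label{eq:xi}
 3s_i\leq h_i\leq Cs_i,\qquad \xi\leq C\sqrt\delta\leq1,\qquad M_i/h\leq C/(\delta\xi).
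\end{equation}
Index the sockets of the set by $a$, with positions $i(a)$. Group them by the check to which they are joined, and let $b(a)\leq r+g$ be the size of the group containing $a$.

A falling factorial satisfies $(x)_d\geq x^d\exp(-d)$ for integers $0\leq d\leq x$. Apply this first to the class allocation and then to the choice of check sockets. The probability that the sockets $a$ are joined to prescribed distinct check sockets, at positions $j(a)$, is at most
\[
 C^h\prod_a\frac{N_{i(a)j(a)}}{M_{i(a)}M'_{j(a)}}
 \leq C^h\prod_aM_{i(a)}^{-1+1/b(a)}\,(M'_{j(a)})^{-1/b(a)},
\]
where we used $N_{ij}\leq\min\{M_i,M'_j\}$. Summing over the check of each group cancels the factors $M'_j$, at a total cost of $(CV)^h$. For a given function $b$, there are at most $\prod_ah^{1-1/b(a)}$ groupings: repeatedly choose the companions of the first unused socket. There are at most $C^h$ functions $b$. The set therefore violates the assertion with probability at most
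\[
 (CV)^h\max_b\prod_a(h/M_{i(a)})^{1-1/b(a)},
\]
where the maximum is over functions taking the value one at most $s/10$ times.

By~\eqref{eq:xi}, replacing each zero exponent by $1/2$ costs at most $(C/(\delta\xi))^{s/20}$. All exponents then lie in $[1/2,1]$, so a socket at position $i$ contributes at most $(h/h_i)\xi_i^{1/2}$. The entropy inequality gives $\prod_i(h/h_i)^{h_i}\leq V^h$. The probability is thus at most
\[
 (CV^2)^h(\delta\xi)^{-s/20}\prod_i\xi_i^{3s_i/2}.
\]
At most $\prod_i(C/\xi_i)^{s_i}$ sets have the given counts $(s_i,h_i)$, and at most $(2V)^s$ such count vectors have total size $s$. The expected number of violating sets of size $s$ is consequently at most
\[
 \max_{\xi\leq C\sqrt\delta}\bigl(CV^C\xi^{9/20}\delta^{-1/20}\bigr)^s
 \leq\bigl(C'V^C\delta^{7/40}\bigr)^s.
\]
The sum over $s\geq1$ tends to zero, because $V=4L^2+1$ and $\delta$ is exponentially small in $L$.
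\end{proof}

\subsection{Completion of the finite-length theorem}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Choose $L$ as in~\eqref{eq:choice}. Let $N$ and $M_i$ again refer to~\eqref{eq:base}, and use its $t$-fold ensemble. By~\eqref{eq:sizes}, the block length and the number of edges both have order
\[
 t|N|\asymp tL^{19/2}\delta^{-2}\asymp tL^{23/2}\Delta^{-2}.
\]
This gives both size bounds for small $\Delta$.

Set $\Lambda=tL^{7/2}$. For large $L$, uniformly in $t$, we have $\Lambda\geq KV\log(t|N|)$. Since $M_i\asymp L^8\delta^{-2}m(x_i)$ on $\Act$, the margins in Proposition~\ref{prop:path} (a decoding path) satisfy
\[
 \zeta_i\geq\frac{cL^4}{\sqrt{M_i}},\qquad\text{whereas}\qquad
 KV\sqrt{\frac{\Lambda}{tM_i}}\leq\frac{CL^{15/4}}{\sqrt{M_i}}.
\]
Theorem~\ref{thm:transfer} (transfer to finite graphs) applies, with $\gamma\asymp\delta L^{-3}$. Except with probability $\exp(-c\Lambda)$, the erased set is sparse after $O(L^8/\delta)=O(L^9/\Delta)$ iterations.

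By Markov's inequality, the codes for which this exceptional event has channel probability greater than $\exp(-t)$ have ensemble probability at most $\exp(t-c\Lambda)\leq1/4$. Choose a code outside this set that also satisfies Lemma~\ref{lem:expansion} (expansion of sparse sets). Subsets of sparse sets are sparse. Once the erased set is sparse, each iteration therefore recovers at least a fraction $1/(10\max\{\ell,g\})$ of it. Another $O(L+\log t)$ iterations recover every variable. This proves the reliability and iteration bounds.

The parity checks have a solution space of dimension at least $tk_0$. The decoder recovers all variables from the transmitted ones for at least one erasure pattern, so projection onto the transmitted coordinates is injective. The actual rate is thus at least the design rate, which is at least $1-\eps-\Delta$ by Proposition~\ref{prop:rate} (recovery of the rate).
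\end{proof}

\section{Discussion}\label{sec:discussion}
On the BEC, spatial coupling need not lose rate of order $1/V$, and it need not have scaling exponent three. Tapered sections and graded puncturing keep the decoder near a fixed point throughout decoding, and the potential identity~\eqref{eq:dPhi} converts this into a small gap to capacity. The MN structure enters through~\eqref{eq:top}. At the undecoded state every check message is erased, whatever the puncturing pattern. The potential of that state is therefore exactly linear in the puncturing correction, with no second-order cost.

The powers of the logarithm have not been optimized, and $\eta$ and $\Delta_0$ have not been evaluated, so the results make no claim about practical block lengths. The graphs are selected from a random ensemble, the puncturing depends on $\eps$, and encoding complexity is not addressed. For $g=2$, we have proved the density-evolution statement but not the block-erasure bound. For general symmetric channels, Step 1 would need a nondegeneracy theorem for waves of message densities, and Step 5 would need a substitute for peeling.

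\end{document}
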